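# Retrieving incoherent high-order CP decompositions from tensor train cores, up to a nearly optimal rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Zniyed, Boyer, de Almeida and Favier showed that the tensor train (TT) cores of a $Q$-order canonical polyadic decomposition (CPD) with full column rank factors are coupled third-order CPDs, from which the factors can be retrieved. We study the case they left open, where the number $R$ of terms exceeds the dimensions. We assume that every factor is real and has coherence at most $\rho\le1/4$. For fixed $Q$ and small $\rho$, exact decomposition of a core or of a third-order reshaping can fail once $R$ is of order $\rho^{-2Q/3}$. We prove that an approximate train structure survives beyond this point. It gives a randomized algorithm that retrieves the rank-one terms from the TT-cores whenever
$$R\le c\,\frac{\rho^{-(Q-6)}}{Q^7\log^2(1/\rho)},$$
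where $c>0$ is an absolute constant. In real arithmetic, the cost is polynomial in the size of the train, in $R$, in $1/\rho$ and in the number of digits required. The exponent $Q-6$ cannot be raised above $Q-1$. The weights of the terms are unrestricted, and arbitrary additive noise is amplified by at most $O(Q^5\rho^{-4})$.

**Keywords:** canonical polyadic decomposition, tensor train, coherence, overcomplete decomposition, factor retrieval.

## 1. Introduction

The CPD describes an $N\times\cdots\times N$ tensor of order $Q$ by $QNR$ numbers. These often have a physical meaning, but they are hard to compute. The TT decomposition [2] is also compact and can be computed by singular value decompositions (SVDs), but its cores are defined only up to changes of basis. One would therefore like to compute a train first and extract the CPD from it afterwards.

This is the JIRAFE method of Zniyed et al. [1]. Its foundation, Theorem 4 of [1], assumes that all factors have full column rank. The TT-ranks then equal $R$, and every inner core is a third-order CPD made of one original factor and two invertible matrices. The assumption forces $R\le N$, and larger ranks are listed in [1] as future work.

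Several methods reach larger ranks. Phan et al. decompose TT-cores [3] or low-order reshapings [4]. Generic and randomly perturbed factors are treated in [7, 8]. Among deterministic conditions, that of Lovitz and Petrov [5] generalizes Kruskal's, and Sivan [6] recently gave a polynomial-time algorithm under it. Coherence conditions were used for existence and uniqueness by Lim and Comon [9], and for alternating methods in [11]. Ma, Shi and Steurer [10] recover separated components of symmetric tensors of sufficiently high order, in time exponential in the order.

Suppose only that each factor has coherence at most $\rho$. The best rank guarantee we can derive from these works is obtained by merging the modes into three blocks and applying [6]. It covers $R\le\rho^{-2\lfloor Q/3\rfloor}/10$ (Remark 1). Our contributions are as follows.

- We show that the exponent $2Q/3$ is a real obstacle to this approach. At that exponent, every TT-core can have rank below $R$, and the Lovitz–Petrov condition can fail for every grouping of the modes (Theorem 1).
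- We give an approximate counterpart of Theorem 4 of [1]. The central core is close to a third-order CPD with orthonormal outer factors, and it can be used to lengthen the train (Theorem 2).
- Our main result is a polynomial-time, noise-stable retrieval algorithm for $\rho\le1/4$ and $R\le c\rho^{6-Q}/(Q^7\log^2(1/\rho))$ (Theorem 3).

The gain in the exponent begins at $Q=19$. Incoherence and full column rank do not imply each other, so the algorithms of [1] remain relevant for coherent factors of full column rank. We have not optimized the constants.

Some ingredients have precedents. Lifting a tensor to a higher order before decomposing it appears in [12]. Our sampling step combines sequential sampling of tensor networks [13] with the collapse produced by repeated indirect measurements [14]. The pruning step uses the local-ratio rule of [15]. The examples in Theorem 1 adapt Alon's construction [16].

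Section 2 fixes the notation. Section 3 studies the cores, Section 4 gives the algorithm, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Notations and algebraic background

All tensors are real, $\|\cdot\|$ is the Frobenius norm, and $\otimes$ is the outer product. The dimensions are at most $N$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

For nonzero vectors or tensors, put
$$\operatorname{dist}(F,F')=\min_\pm\left\|\frac F{\|F\|}\pm\frac{F'}{\|F'\|}\right\|.$$
This is a metric on lines. It lies between the sine of the angle and $\sqrt2$ times that sine. Hence
$$\max(\|F\|,\|F'\|)\operatorname{dist}(F,F')\le\sqrt2\,\|F-F'\|.\tag{1}$$

### 2.1. Incoherent CPD

A *direction* is a tensor $z=z_1\otimes\cdots\otimes z_Q$ with unit factors. For two directions, let $\operatorname{coh}(y,z)=\max_q|\langle y_q,z_q\rangle|$. We have $\operatorname{dist}(y_q,z_q)\le\operatorname{dist}(y,z)$ for every $q$. So moving a direction by a distance $\alpha$ changes its coherence with another direction by at most $\alpha$.

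**Definition 1.** Consider a CPD
$$\mathcal Y=\sum_{r=1}^Rt_r,\qquad t_r=w_ry_r,\qquad y_r=p_{1,r}\otimes\cdots\otimes p_{Q,r},\tag{2}$$
with weights $w_r>0$ and unit vectors $p_{q,r}$. Its factors are $P_q=[p_{q,1},\dots,p_{q,R}]$. It is *$\rho$-incoherent* if $\operatorname{coh}(y_r,y_{r'})\le\rho$ for all $r\ne r'$.

### 2.2. Tensor train decomposition

A train represents $\mathcal X(i_1,\dots,i_Q)$ as a matrix product $G_1(i_1)\cdots G_Q(i_Q)$. The inner sizes are its TT-ranks.

Put $k=\lfloor(Q-1)/2\rfloor$. We often regard a tensor as an element of $H_1\otimes H_2\otimes H_3$, where the three spaces correspond to the modes $1,\dots,k$, the mode $k+1$, and the remaining modes. Once the cores on both sides are orthogonalized [2], the central core $G_{k+1}$ is this third-order tensor written in orthonormal coordinates. We enlarge $H_1$ and $H_3$ by $R$ coordinates each, on which the data are zero.

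Costs are counted in real arithmetic, with exact SVDs at polynomial cost and with access to uniform and Gaussian random variables.

### 2.3. Known results used below

- **Araki–Yamagami [17].** With $|F|=(F^TF)^{1/2}$, matrices of equal size satisfy $\||F|-|F'|\|\le\sqrt2\|F-F'\|$.
- **Rank-one truncation [18].** Let $z_q$ be a leading left singular vector of the mode-$q$ unfolding of $F$. We call $z=\otimes_qz_q$ the *rounding* of $F$. For every rank-one tensor $t$, we have $\|F-\langle F,z\rangle z\|\le\sqrt Q\,\|F-t\|$.
- **Weil's bound [19, Theorem 5.38].** If $f\in\mathbb F_p[x]$ has degree $1\le m<p$, then $|\sum_xe^{2\pi if(x)/p}|\le(m-1)\sqrt p$.
- **Lovitz–Petrov [5].** A CPD with $m\ge3$ factors is the unique rank decomposition of its sum if, for every set of $j\ge2$ terms, the ranks of the $m$ restricted factors add up to at least $2j+m-1$.

## 3. CPD-Train model beyond full column rank

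### 3.1. Where the exact model breaks down

**Theorem 1.** Let $Q\ge3$ and $1\le d<Q$. Let $p>68Q^4$ be a prime with $p\equiv1\pmod{2Q}$, and put $\rho=17Q^4/p$. There is a $\rho$-incoherent CPD with $R=p^d=(17Q^4/\rho)^d$ terms and the following properties.

1. If $d=\lfloor2Q/3\rfloor$, every matrix unfolding and every reshaping into three blocks of modes has rank less than $R$. In particular, so does every core of a minimal train, in every order of the modes. The Lovitz–Petrov condition fails for every grouping into three or more blocks.
2. If $d=Q-1$, the tensor has infinitely many essentially different $\rho$-incoherent CPDs with $R$ terms.

*Proof.* See Appendix 6.1.

**Remark 1.** The exponent in part 1 is sharp up to rounding. Split the modes into three blocks of at least $\lfloor Q/3\rfloor$ modes, and suppose that $R\rho^{2\lfloor Q/3\rfloor}\le1/10$. In each block, the Gram matrix $\Gamma$ of any $j$ terms has rank at least $(\operatorname{tr}\Gamma)^2/\|\Gamma\|^2\ge j/1.1$. Since $3\lceil j/1.1\rceil\ge2j+2$ for $j\ge2$, the Lovitz–Petrov condition holds.

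### 3.2. An approximate model

Let $\mathcal X\in H_1\otimes H_2\otimes H_3$. Let $V:H_1\to H_2\otimes H_3$ and $V':H_3\to H_1\otimes H_2$ be the partial isometries in the polar decompositions of the maps $u\mapsto\mathcal X(u,\cdot,\cdot)$ and $v\mapsto\mathcal X(\cdot,\cdot,v)$.

**Definition 2.** Apply $V$ to the first mode of $\mathcal X$. Take the resulting $H_3$ mode as the new first mode, and append the resulting $H_2$ mode at the end. Then apply $V'$ to the first mode in the same way. After $\ell$ such pairs of steps we obtain the *lengthened tensor*
$$\mathcal X^{(\ell)}\in H_1\otimes H_2\otimes H_3\otimes H_2^{\otimes2\ell}.$$

It is a train whose additional cores are the two polar factors of the central core of $\mathcal X$. The first mode always stays in the subspace on which the next map is isometric, so $\|\mathcal X^{(\ell)}\|=\|\mathcal X\|$.

**Theorem 2.** Let (2) be $\rho$-incoherent with $\rho\le1$ and $Q\ge3$. Write $y_r=a_r\otimes c_r\otimes b_r$, where $c_r=p_{k+1,r}$, and put $\nu=\sqrt R\,\rho^k$. There are orthonormal families $(a'_r)$ and $(b'_r)$ such that the tensors $y'_r=a'_r\otimes c_r\otimes b'_r$ satisfy
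$$\Big\|\sum_rx_r(y_r-y'_r)\Big\|\le3\nu\|x\|\qquad\text{for all }x\in\mathbb R^R.\tag{3}$$
Moreover, for every tensor $\mathcal X$ and every $\ell\ge0$,
$$\Big\|\mathcal X^{(\ell)}-\sum_rw_r\,y'_r\otimes c_r^{\otimes2\ell}\Big\|\le(1+5\ell)\big(\|\mathcal X-\mathcal Y\|+3\nu\|w\|\big).\tag{4}$$

*Proof.* Let $A=[a_1,\dots,a_R]$ and $\Gamma=A^TA$. Take a polar decomposition $A=A'\Gamma^{1/2}$ with $A'^TA'=I$, using the added coordinates if $\Gamma$ is singular. The Gram matrix of $A-A'$ is $(\Gamma^{1/2}-I)^2$.

The columns of $\Gamma-I$ have norm at most $\nu$. For $x\ge0$, both $|\sqrt x-1|$ and $(\sqrt x-1)^2$ are at most $|x-1|$. Hence the columns of $A-A'$, and those of its Gram matrix, have norm at most $\nu$. Define $B'$ in the same way. Then
$$y_r-y'_r=(a_r-a'_r)\otimes c_r\otimes b'_r+a'_r\otimes c_r\otimes(b_r-b'_r)+(a_r-a'_r)\otimes c_r\otimes(b_r-b'_r).$$
Each of the first two families is orthogonal, with norms at most $\nu$. By Cauchy–Schwarz, the Gram matrix of the third has absolute row sums at most $\nu^2$. This proves (3).

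Put $\mathcal Y'=\sum_rw_ry'_r$ and $\delta=\|\mathcal X-\mathcal Y'\|$, so that $\delta\le\|\mathcal X-\mathcal Y\|+3\nu\|w\|$. Regard both tensors as maps on $H_1$. Then $\mathcal X=V|\mathcal X|$ and $|\mathcal Y'|=\sum_rw_ra'_ra'^T_r$. The Araki–Yamagami inequality gives
$$\Big(\sum_rw_r^2\|Va'_r-c_r\otimes b'_r\|^2\Big)^{1/2}=\big\|V|\mathcal Y'|-\mathcal Y'\big\|\le(1+\sqrt2)\delta.$$
The analogous bound holds for $V'$.

Each lengthening step is a contraction, so it does not increase the existing error. The vectors $b'_r$ in the untouched third mode are orthonormal, so the step adds an error of at most $(1+\sqrt2)\delta$. Summing over $2\ell$ steps gives (4). ∎

**Remark 2.** For $\ell=0$, this is an approximate version of the core structure in [1], with orthonormal matrices in place of the changes of basis. The bias $3\nu\|w\|$ is present even without noise, and it may exceed every individual weight. An estimate based on (4) alone can therefore miss terms or report false ones. The next algorithm corrects both kinds of error.

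## 4. Estimation algorithm

### 4.1. Main result

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $Q\ge7$ and $0<\rho\le1/4$, and let (2) be $\rho$-incoherent with
$$R\le c\,\frac{\rho^{6-Q}}{Q^7\log^2(1/\rho)}.\tag{5}$$
Let $\mathcal X$ be given by a train with TT-ranks at most $D$, and suppose that $\|\mathcal X-\mathcal Y\|\le\eta$, where $\eta>0$.

Given the cores and $R,\rho,\eta$, Algorithm 1 returns $R$ tensors $\hat t_r$ of rank at most one. With probability at least $0.99$, after reordering,
$$\Big(\sum_r\|\hat t_r-t_r\|^2\Big)^{1/2}\le K\eta,\qquad K=CQ^5\rho^{-4}.\tag{6}$$
If also $\min_rw_r\ge K\eta$, then on the same event the left side is at most $C\eta$. The cost is
$$\operatorname{poly}(Q,N,D,R,1/\rho)\cdot\log^2(2+\|\mathcal X\|/\eta).$$

*Proof.* See Section 4.3 for the cost, and Appendices 6.2 and 6.3 for the error bounds.

If $\mathcal X=\mathcal Y$, then $\eta$ can be chosen freely, so the terms are recovered to any prescribed accuracy. By Theorem 1, the exponent $Q-6$ cannot be replaced by one larger than $Q-1$. For $Q\ge19$ and large $p$, the examples in part 1 of Theorem 1 satisfy (5), because $\lfloor2Q/3\rfloor\le Q-7$.

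### 4.2. Algorithmic description

Let $c_0\le1$ be a small absolute constant, and set
$$\theta=\frac\rho{100Q},\qquad L=\lceil5Q\log(1/\rho)\rceil,\qquad\zeta=\frac{c_0\theta^2}{L\sqrt Q},\qquad\sigma=\theta\zeta,$$
$$n=\lceil R/\zeta^2\rceil,\qquad n_0=\lceil\log_2(2+\|\mathcal X\|/\eta)\rceil+1.$$
The constants hidden in $\lesssim$ do not depend on $c_0$. Once $c_0$ is fixed, we choose $c$ so that (5) implies
$$R\rho^{Q-2}\le\zeta^2.\tag{7}$$

For a direction $z$, let $\Pi_z$ be the orthogonal projector onto the tangent space at $z$ of the set of rank-one tensors. Explicitly,
$$\Pi_zF=\lambda z+\sum_qz_1\otimes\cdots\otimes h_q\otimes\cdots\otimes z_Q,\qquad\lambda=\langle F,z\rangle,\quad h_q\perp z_q.$$
Write $\|h\|^2=\sum_q\|h_q\|^2$, so that $\|\Pi_zF\|^2=\lambda^2+\|h\|^2$. Define
$$\operatorname{Fit}_z(F)=\begin{cases}\lambda\bigotimes_q(z_q+h_q/\lambda)&\text{if }\lambda\ne0\text{ and }\|h\|\le5\theta|\lambda|,\\0&\text{otherwise.}\end{cases}$$

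The algorithm maintains a set $Z$ of at most $R$ directions, called *anchors*, with pairwise coherence at most $\rho+2\theta$.

**Algorithm 1.** Factor retrieval from TT-cores.

**Input:** the cores of $\mathcal X$, and $R,\rho,\eta$. **Output:** estimates of the terms $t_r$.

Start with $Z=\emptyset$ and perform $n_0$ rounds of the following steps.

1. **Fit.** Set $\hat t_z=0$ for $z\in Z$. Perform $n_0$ sweeps of the simultaneous update
$$\hat t_z\leftarrow\operatorname{Fit}_z\Big(\mathcal X-\sum_{z'\ne z}\hat t_{z'}\Big).$$
2. **Test.** Put $\Delta=\mathcal X-\sum_z\hat t_z$. Write the nonzero estimates as $\hat t_z=\hat w_z\,\hat a_z\otimes\hat c_z\otimes\hat b_z$, with $\hat w_z>0$ and unit factors. Compute orthonormal families $(\hat a'_z)$ and $(\hat b'_z)$ as in Theorem 2. *Accept* a nonzero estimate if
$$\max\big(\|\Delta(\hat a'_z,\cdot,\cdot)\|,\ \|\Delta(\cdot,\cdot,\hat b'_z)\|\big)\le\theta\hat w_z/4.$$
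The direction of each accepted estimate becomes a candidate of mass $\hat w_z^2$.
3. **Sample.** Put $\mathcal T=\mathcal X-\sum_{z\text{ accepted}}\hat t_z$, and skip this step if $\mathcal T=0$. For $g=(g_1,\dots,g_{2L})$, let $\psi(g)$ be the contraction of the appended modes of $\mathcal T^{(L)}$ with the $g_j$. Draw $n$ independent values of $g$ with density $\|\psi(g)\|^2/\|\mathcal T\|^2$ relative to the standard Gaussian measure. The rounding of each $\psi(g)$ becomes a candidate of mass $\|\mathcal T\|^2/n$.
4. **Prune.** Two candidates are *compatible* if their distance is at most $2\theta$ or their coherence is at most $\rho+2\theta$. While two incompatible candidates have positive masses, subtract the smaller mass from both. Group the candidates of positive mass by the relation $\operatorname{dist}\le2\theta$. The new set $Z$ contains one representative from each of the $R$ heaviest classes, or from every class if there are fewer.

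Finally, run Step 1 once more and return its estimates, padded with zeros.

The relation in Step 4 is transitive on the surviving candidates. Two survivors within distance $4\theta$ have coherence at least $1-4\theta$, so compatibility forces their distance to be at most $2\theta$. Representatives of different classes have coherence at most $\rho+2\theta$, as required.

### 4.3. Computational cost

The tensors $\Delta$ and $\mathcal T$ have TT-ranks at most $D+R$. Steps 1 and 2 need only contractions of trains and SVDs of Gram matrices of size at most $R$. The maps $V,V'$ come from the central core of $\mathcal T$. Each $\psi(g)$ is a train that differs from $\mathcal T$ only in its central core, so rounding it also has polynomial cost.

The $g_j$ are drawn one at a time, without forming $\mathcal T^{(L)}$. The later lengthening steps preserve norms. Thus the conditional density of $g_j$, relative to the Gaussian measure, is a computable positive semidefinite quadratic form. To sample from it, choose an eigenvector with probability proportional to its eigenvalue. Give that coordinate a $\chi_3$ distribution with a random sign, and take the other coordinates standard Gaussian.

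Each subtraction in Step 4 eliminates a candidate. There are $O(n_0^2)$ sweeps in total, which gives the stated cost.

### 4.4. Factors with larger coherence

**Corollary 1.** Let (2) be $\rho_0$-incoherent with $1/4\le\rho_0<1$, and suppose that
$$R\le c'\rho_0^{-Q}/\log^7(2\rho_0^{-Q})$$
for a small absolute constant $c'$. For $\mathcal X$ and $\eta$ as in Theorem 3, estimates satisfying (6) with $K\lesssim\sqrt Q\log^5(2\rho_0^{-Q})$ can be found with probability at least $0.99$. The cost is $\operatorname{poly}(Q,N,D,R)\log^2(2+\|\mathcal X\|/\eta)$.

*Proof.* Let $m$ be minimal with $\rho=\rho_0^m\le1/4$. Merge consecutive modes into $Q'=\lfloor Q/m\rfloor$ blocks of at least $m$ modes. Then $\rho\ge1/16$, $\rho^{-Q'}\ge\rho_0^{-Q}/16$ and $Q'\le\log\rho_0^{-Q}$. For small $c'$, we have $Q'\ge7$, and (5) holds for the merged tensor.

The fibres of each merged core span a space of dimension at most $D^2$. Orthonormal coordinates for this space are obtained from their Gram matrix, which is computed by contracting the train. All estimates and candidates have their factors in these spaces, so Algorithm 1 can be run in these coordinates.

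Apply rank-one truncation in the original modes to each output. This multiplies its error by at most $1+\sqrt Q$. ∎

## 5. Conclusion

For incoherent CPDs of fixed order, exact decomposition of third-order cores can fail at rank of order $\rho^{-2Q/3}$. An approximate core structure, applied repeatedly to a residual, allows stable polynomial-time retrieval up to $\rho^{-(Q-6)}$, apart from a factor polynomial in $Q$ and $\log(1/\rho)$. Uniqueness can fail at rank of order $\rho^{-(Q-1)}$. Closing the gap between these last two exponents, and assessing the method numerically, remain open.

## 6. Appendix

### 6.1. Proof of Theorem 1

Let $\Omega_1,\dots,\Omega_{2Q}$ be the cosets of the subgroup of $2Q$-th powers in $\mathbb F_p^*$. Each has $m=(p-1)/(2Q)$ elements. For $g\in\mathbb F_p^d$, put $f_g(x)=\sum_{i=1}^dg_ix^i$. Let $p_{q,g}$ be the unit vector with entries
$$\frac1m\cos\frac{2\pi(f_g(x)-f_g(x'))}p,\qquad\frac1m\sin\frac{2\pi(f_g(x)-f_g(x'))}p,\qquad(x,x')\in\Omega_{2q-1}\times\Omega_{2q}.$$
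Take all weights equal to one. The dimension is $N=2m^2\le p^2/(2Q^2)$.

Parametrize a coset by $x=x_0u^{2Q}$ with $u\ne0$. By Weil's bound, the sum of $e^{2\pi if_g(x)/p}$ over the coset has modulus at most $Q\sqrt p$ when $g\ne0$. The inner product of two distinct columns is $m^{-2}$ times the real part of a product of two such sums. So the coherence is at most $Q^2p/m^2\le16Q^4/p<\rho$.

For every set $S$ of modes with $1\le|S|\le d$, we claim that
$$\sum_g\bigotimes_{q\in S}p_{q,g}=0.\tag{8}$$
Expand the sines and cosines. Each entry becomes a linear combination of sums
$$\sum_g\exp\Big(\frac{2\pi i}p\Big[\sum_{x\in S_+}f_g(x)-\sum_{x\in S_-}f_g(x)\Big]\Big),$$
where $S_+$ and $S_-$ are disjoint sets of $|S|$ field elements. Such a sum vanishes unless the two sets have the same first $d$ power sums. Newton's identities would then give $S_+=S_-$, which is impossible. This proves (8).

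Let $d=\lfloor2Q/3\rfloor$, and group the modes into at least two blocks. Let $a$ be the size of a largest block.

If $a\ge Q/3$, then (8) applies to the complement of that block. We may subtract one column of the block's factor from all its columns without changing the tensor. One term vanishes, so the regrouped tensor has rank less than $R$. This covers every grouping into two or three blocks, and it rules out the Lovitz–Petrov condition whenever $a\ge Q/3$.

If $a<Q/3$, the ranks of the block factors add up to at most $QN^a\le p^{2a}\le R$. The condition fails again, which proves part 1.

For $d=Q-1$, identity (8) allows us to add one vector to all columns of $P_Q$ without changing the tensor. If the vector is small, the coherence stays below $\rho$. This proves part 2. ∎

### 6.2. Three lemmas

Call a tensor *local at* $z$ if it lies in the range of $\Pi_z$, or if it equals $t-t'$, where each of $t,t'$ is zero or a rank-one tensor within distance $10\theta$ of $z$.

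**Lemma 1.** Assume (7). If $F,F'$ are local at $z,z'$ and $\operatorname{coh}(z,z')\le\rho+20\theta$, then
$$|\langle F,F'\rangle|\le(\sigma/R)\|F\|\|F'\|.$$
Consequently, take at most $R$ directions $z_j$ with this pairwise coherence, and tensors $F_j$ local at $z_j$. Then, for every tensor $F$,
$$\tfrac12\sum_j\|F_j\|^2\le\Big\|\sum_jF_j\Big\|^2\le2\sum_j\|F_j\|^2,\qquad\sum_j\|\Pi_{z_j}F\|^2\le2\|F\|^2.\tag{9}$$

*Proof.* We first write a local tensor $F$ as a sum of rank-one pieces whose norms total at most $2Q\|F\|$. In each piece, all factors but at most one will be within $10\theta$ of those of $z$.

This is immediate for tangent tensors, and for $t-t'$ when $\langle t,t'\rangle\le0$. Otherwise write $t=wy$ and $t'=w'y'$, where by symmetry $w\ge w'>0$. Choose signs so that every $\langle y_q,y'_q\rangle$ is positive. Telescope $y-y'$ over the modes in
$$t-t'=(w-w')y+w'(y-y').$$
We have $\|y_q-y'_q\|\le\|y-y'\|$ and $\|t-t'\|^2=(w-w')^2+ww'\|y-y'\|^2$. So each of the $Q+1$ pieces has norm at most $\|t-t'\|$.

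A piece of $F$ and a piece of $F'$ have normalized inner product at most $(\rho+40\theta)^{Q-2}\le2\rho^{Q-2}$ in modulus. By (7), $8Q^2\rho^{Q-2}\le8Q^2\zeta^2/R\le\sigma/R$. This proves the first assertion. Expanding the square gives the first part of (9), and the second follows by taking adjoints. ∎

**Lemma 2.** The tensor $\operatorname{Fit}_z(F)$ has norm at most $2|\langle F,z\rangle|$, and it is zero or within $5\theta$ of $z$.

Let $t$ have rank one with $\operatorname{dist}(t,z)\le10\theta$, and put $\hat t=\operatorname{Fit}_z(t+F)$. Suppose that $\operatorname{dist}(t,z)\le3\theta$ or $\hat t\ne0$. Then $\|\hat t-t\|\lesssim\|\Pi_zF\|/\theta$. If also $\|\Pi_zF\|\le\theta\|t\|/4$, then $\|\hat t-t\|\lesssim\|\Pi_zF\|$.

*Proof.* Put $\Phi(\lambda,h)=\lambda\bigotimes_q(z_q+x_q)$, where $x=h/\lambda$. Its norm is $|\lambda|\prod_q(1+\|x_q\|^2)^{1/2}\le|\lambda|e^{\|x\|^2/2}$. Hence $\operatorname{dist}(\Phi,z)^2\le2(1-e^{-\|x\|^2/2})\le\|x\|^2$. This proves the first assertion.

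The differential of $\Phi$ is $d\lambda\bigotimes_q(z_q+x_q)$ plus $Q$ terms, the $q$-th of which has factor $dh_q-x_q\,d\lambda$ in mode $q$. Replacing their other factors by those of $z$ makes these $Q$ terms orthogonal. For $\|x\|\le12\theta$, this replacement costs $O(\theta\sqrt Q)\|dh-x\,d\lambda\|$. So $\Phi$ is $O(1)$-Lipschitz on each of the two convex cones $\|h\|\le12\theta|\lambda|$, $\pm\lambda>0$.

If $\|\Pi_zF\|>\theta\|t\|/4$, then both $\|t\|$ and $\|\hat t\|$ are $O(\|\Pi_zF\|/\theta)$, and we are done.

Otherwise, let $(\lambda_0,h^0)$ be the coordinates of $\Pi_zt$. Then $t=\Phi(\lambda_0,h^0)$ and $\|h^0\|\le1.1\operatorname{dist}(t,z)|\lambda_0|$. Adding $F$ moves these coordinates by $\|\Pi_zF\|\le\theta|\lambda_0|/2$, so both points lie in one of the two cones. If $\operatorname{dist}(t,z)\le3\theta$, the new point satisfies $\|h\|\le5\theta|\lambda|$, so $\hat t\ne0$. Under either hypothesis, therefore, $\hat t=\Phi(\lambda,h)$, and the Lipschitz bound applies. ∎

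**Lemma 3.** Let $F=\sum_rw_r\,a'_r\otimes c_r\otimes b'_r$, where $(a'_r)$ and $(b'_r)$ are orthonormal and the unit vectors $c_r$ have coherence at most $1/4$. Let $u,x,v$ be unit vectors, $\lambda>0$ and $\alpha\le1/3$. If
$$\|F(u,\cdot,\cdot)-\lambda\,x\otimes v\|\le\alpha\lambda,\qquad\|F(\cdot,\cdot,v)-\lambda\,u\otimes x\|\le\alpha\lambda,$$
then $\operatorname{dist}(u\otimes x\otimes v,\ a'_r\otimes c_r\otimes b'_r)\le5\alpha$ for some $r$.

*Proof.* Write $v=\sum_rv_rb'_r+v^\perp$ and $u=\sum_ru_ra'_r+u^\perp$. Let $s_r$ be the sine of the angle between $x$ and $c_r$. Since $\|w_ru_rc_r-\lambda v_rx\|\ge\lambda|v_r|s_r$, the first hypothesis gives
$$\sum_rv_r^2s_r^2+\|v^\perp\|^2\le\alpha^2.$$
The same inequality holds for $u$.

By incoherence, at most one index has $s_r<1/2$. Such an index exists because $4\alpha^2<1$. For it, $u_r^2\ge1-4\alpha^2$ and $v_r^2(1-s_r^2)\ge1-5\alpha^2$. The squared inner product of the two tensors is thus at least $1-9\alpha^2$, and their distance is at most $\sqrt{18}\,\alpha$. ∎

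### 6.3. Proof of Theorem 3

An anchor *covers* $r$ if it is within $3\theta$ of $y_r$. Put
$$e(Z)^2=\sum_{r\text{ not covered}}w_r^2.$$
Fix the anchor set $Z$ at the start of a round. Write $e=e(Z)$, $s=e+\eta/\sigma$ and $\mathcal E=\mathcal X-\mathcal Y$. We show that the next anchor set $Z'$ satisfies
$$\mathbb E\,e(Z')^2\lesssim c_0^2s^2.\tag{10}$$
By (9), $\|w\|\le2(\|\mathcal X\|+\eta)\le2^{n_0}\eta$.

**Step 1.** Each anchor is within $10\theta$ of at most one $y_r$, and each $y_r$ is within $10\theta$ of at most one anchor. At any sweep, *pair* $z$ with $r$ if $z$ covers $r$, or if $\operatorname{dist}(z,y_r)\le10\theta$ and $\hat t_z\ne0$. Define
$$f^2=\sum_{(z,r)\text{ paired}}\|\hat t_z-t_r\|^2,\qquad\beta^2=\sum_{z\text{ unpaired}}\|\hat t_z\|^2,\qquad\mathcal U=\sum_{r\text{ unpaired}}t_r.$$
Unpaired indices are uncovered, so $\|\mathcal U\|\le\sqrt2e$.

Suppose $z$ is within $10\theta$ of $y_r$. The argument of $\operatorname{Fit}_z$ is $t_r+F_z$, where $F_z-\mathcal E$ is a signed sum of the other paired differences, the other unpaired true terms, and the unpaired estimates. Each summand is local at a direction whose coherence with $z$ is at most $\rho+10\theta$. Lemma 1 and Cauchy–Schwarz give $\|\Pi_z(F_z-\mathcal E)\|\le\sigma(e+f+\beta)/\sqrt R$. Summing over these anchors and using (9),
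$$\Big(\sum_z\|\Pi_zF_z\|^2\Big)^{1/2}\le\sqrt2\,\eta+\sigma(e+f+\beta).\tag{11}$$
By Lemma 2, the next sweep has
$$f_{\rm new}\lesssim\eta/\theta+\zeta(e+f+\beta)=\zeta(s+f+\beta).$$

A nonzero unpaired estimate belongs to an anchor farther than $10\theta$ from every $y_r$. For these anchors, use the norm bound in Lemma 2. Bound the contribution of $\mathcal E+\mathcal U$ by (9), and those of the other anchors by Lemma 1. This gives
$$\beta_{\rm new}\lesssim\eta+e+\sigma(f+\beta).$$

For small $c_0$, we obtain $f_{\rm new}+\beta_{\rm new}\le(f+\beta)/2+O(s)$. Initially $f+\beta\le\|w\|$. Hence $f+\beta\lesssim s$ before the last sweep, and after it
$$f\lesssim\zeta s,\qquad\beta\lesssim s.\tag{12}$$
From now on, the pairing refers to the final estimates.

**Step 2.** The nonzero estimates have coherence at most $\rho+12\theta$. Since $2k\ge Q-2$, Theorem 2 applies to them with $\nu\le2\zeta$. It applies to every subfamily of the true terms with $\nu\le\zeta$.

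Let $\mathcal U'$ be the orthogonal model of $\mathcal U$ from Theorem 2, and put
$$\hat{\mathcal U}'=\sum_{z\text{ unpaired},\ \hat t_z\ne0}\hat w_z\,\hat a'_z\otimes\hat c_z\otimes\hat b'_z.$$
By (3), (9) and (12),
$$\Delta=\mathcal U'-\hat{\mathcal U}'+\mathcal E',\qquad\|\mathcal E'\|\lesssim\zeta s,\qquad\|\Delta\|\lesssim s.$$

Let $z$ be accepted and unpaired. Then $\hat t_z$ is farther than $5\theta$ from every $y_r$. We claim that
$$\max\big(\|\mathcal E'(\hat a'_z,\cdot,\cdot)\|,\ \|\mathcal E'(\cdot,\cdot,\hat b'_z)\|\big)>\theta\hat w_z/4.$$
Indeed, $\hat{\mathcal U}'(\hat a'_z,\cdot,\cdot)=\hat w_z\hat c_z\otimes\hat b'_z$, and similarly in the third mode. If the claim failed, Lemma 3 would apply to $\mathcal U'$ with $\lambda=\hat w_z$ and $\alpha=\theta/2$. Together with (3), it would give $\operatorname{dist}(\hat t_z,y_r)\le5\theta/2+O(\zeta)<5\theta$ for some $r$, a contradiction.

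The test vectors are orthonormal. Bessel's inequality, applied to $\mathcal E'$ and to $\Delta$, therefore gives
$$\sum_{z\text{ accepted, unpaired}}\hat w_z^2\lesssim(\zeta s/\theta)^2,\qquad\sum_{z\text{ not accepted}}\|\hat t_z\|^2\lesssim(s/\theta)^2.\tag{13}$$
Let $J$ be the set of indices not paired with an accepted anchor. From (9), (12) and (13),
$$\|w_J\|\lesssim s/\theta,\qquad\Big\|\mathcal T-\sum_{r\in J}t_r\Big\|\lesssim\zeta s/\theta,\qquad\|\mathcal T\|\lesssim s/\theta.\tag{14}$$

**Step 3.** Apply Theorem 2 to the terms indexed by $J$, and put $x_r(g)=w_r\prod_{j=1}^{2L}\langle g_j,c_r\rangle$. Let $\mathbb E_0$ denote expectation under the standard Gaussian measure. Gaussian contraction preserves squared norms in expectation, so (4) and (14) give
$$\mathbb E_0\Big\|\psi-\sum_{r\in J}x_ry'_r\Big\|^2\lesssim(L\zeta s/\theta)^2.$$

For $r\ne r'$, splitting $c_{r'}$ along and orthogonally to $c_r$ gives
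$$\mathbb E_0|\langle g_j,c_r\rangle\langle g_j,c_{r'}\rangle|\le\rho+2/\pi<0.9.$$
Let $r(g)$ be an index maximizing $|x_r(g)|$. Since $0.81^L\le\rho^Q$, inequality (7) yields
$$\mathbb E_0\sum_{r\ne r(g)}x_r^2\le\sum_{r\ne r'}\mathbb E_0|x_rx_{r'}|\le0.81^LR\|w_J\|^2\le\zeta^2\|w_J\|^2.\tag{15}$$
Put $\varphi=x_{r(g)}y'_{r(g)}$, with $\varphi=0$ if $J$ is empty. Then $\mathbb E_0\|\psi-\varphi\|^2\lesssim(L\zeta s/\theta)^2$.

Let $\alpha=\theta/(10\sqrt Q)$, and let $\mathcal G$ be the event $\|\psi-\varphi\|\le\alpha\|\psi\|$. On $\mathcal G$, a nonzero $\psi$ is within $\sqrt2\alpha+O(\zeta)\le2\alpha$ of $y_{r(g)}$. Its rounding is then within $2\alpha(1+\sqrt{2Q})\le\theta$ of $y_{r(g)}$. Outside $\mathcal G$,
$$\mathbb E_0\big[\|\psi\|^21_{\mathcal G^c}\big]\le\alpha^{-2}\,\mathbb E_0\|\psi-\varphi\|^2\lesssim c_0^2s^2.\tag{16}$$

For $r\in J$, let $\psi_r$ equal $\psi$ on $\mathcal G\cap\{r(g)=r\}$ and zero elsewhere. Put $m_r=\mathbb E_0\|\psi_r\|^2$. Since $\mathbb E_0x_r^2=w_r^2$, the reverse triangle inequality in $L^2$ gives
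$$\sum_{r\in J}(w_r-\sqrt{m_r})^2\le\mathbb E_0\sum_{r\in J}\|x_ry'_r-\psi_r\|^2\le\mathbb E_0\sum_{r\ne r(g)}x_r^2+\mathbb E_0\|\varphi-\psi1_{\mathcal G}\|^2\lesssim c_0^2s^2.\tag{17}$$

Let $\hat m_r$ be the total mass of the samples drawn in $\mathcal G\cap\{r(g)=r\}$. It has mean $m_r$ and variance at most $m_r\|\mathcal T\|^2/n$. For $m_r>0$ we have $(\sqrt{\hat m_r}-\sqrt{m_r})^2\le(\hat m_r-m_r)^2/m_r$, and for $m_r=0$ we have $\hat m_r=0$ almost surely. Hence
$$\mathbb E\sum_{r\in J}(\sqrt{\hat m_r}-\sqrt{m_r})^2\le R\|\mathcal T\|^2/n\lesssim c_0^2s^2.\tag{18}$$
These bounds also hold when $\mathcal T=0$, with all sample masses zero.

**Step 4.** Call a candidate *accurate for $r$* if it is within $\theta$ of $y_r$. Before pruning, let $\mu_r$ be the total mass of the candidates accurate for $r$, and $\mu_*$ the total mass of the inaccurate candidates. Then
$$\mathbb E\Big[\mu_*+\sum_{r=1}^R(w_r-\sqrt{\mu_r})_+^2\Big]\lesssim c_0^2s^2.\tag{19}$$
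To see this, we bound each contribution.

- Inaccurate samples are bounded by (16).
- Indices in $J$ are bounded by (17) and (18), since $\mu_r\ge\hat m_r$.
- Accepted unpaired estimates are bounded by (13).
- Let $z$ be accepted and paired with $r$. If its candidate is accurate for $r$, then $(w_r-\sqrt{\mu_r})_+\le\|\hat t_z-t_r\|$. Otherwise (1) gives $w_r,\hat w_z\le\sqrt2\|\hat t_z-t_r\|/\theta$. By (12), these contributions total $O((\zeta s/\theta)^2)$.

Any two accurate candidates are compatible. Every subtraction thus involves an inaccurate candidate, so the accurate candidates lose a total mass of at most $\mu_*$.

The surviving candidates accurate for a given $r$ lie in one class, and every representative of that class covers $r$. There are at most $R$ such classes. Those that are discarded can therefore be matched injectively with selected classes that contain only inaccurate candidates and are at least as heavy. Their total mass is at most $\mu_*$.

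It follows that the sum of $\mu_r$ over the indices not covered by $Z'$ is at most $2\mu_*$. Thus
$$e(Z')\le\Big(\sum_r(w_r-\sqrt{\mu_r})_+^2\Big)^{1/2}+\sqrt{2\mu_*},$$
and (19) proves (10).

**Iteration.** Choose $c_0$ small enough that (10) gives
$$\mathbb E\big[e(Z')^2\mid Z\big]\le\tfrac14\big(e(Z)^2+\eta^2/\sigma^2\big).$$
After $n_0$ rounds,
$$\mathbb E\,e^2\le4^{-n_0}\|w\|^2+\frac{\eta^2}{3\sigma^2}\le\frac{\eta^2}{\sigma^2}.$$
By Markov's inequality, $e\le10\eta/\sigma$ with probability at least $0.99$.

On this event, extend the pairing of the final fit to a bijection between the $R$ outputs and the true terms. By (12), the error is at most $f+\beta+e\lesssim\eta/\sigma$. Since $1/\sigma=L\sqrt Q/(c_0\theta^3)$ and $c_0$ is now fixed, we have $1/\sigma=O(Q^5\rho^{-4})$. This proves (6).

Finally, suppose that $\min_rw_r\ge K\eta$, with $C$ large enough. Then $e\le10\eta/\sigma$ forces $e=0$. So there are exactly $R$ anchors, each covers a term, and $s=\eta/\sigma$. In the last sweep, the right side of (11) is $O(\eta)$, which is below $\theta w_r/4$ for every $r$. The last assertion of Lemma 2 gives $f\lesssim\eta$. ∎
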